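# Concealing Small Changes in Drifting Telemetry Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Telemetry counters fluctuate from one report to the next, and over longer periods they also drift. The α-point rounding of Ding, Kulkarni and Yekhanin hides fluctuations of size $\rho$ around a fixed value forever, except with probability $O(\rho)$, and costs nothing in accuracy. We ask whether any rounding scheme can do the same around a moving value. Their scheme cannot: on a steadily rising counter it fails with probability at least $1/2$.

For trends of total variation $V\ge1$ observed over a large number $T$ of rounds, and for fixed small privacy parameters, we show that the least possible failure probability is
$$\Theta\big(\min\{1,\ \rho+\rho^2V\log^2T\}\big).$$
Our mechanism sends one bit per round and keeps exactly the single-round accuracy. The lower bound holds for every scheme that answers in real time. Thus drift is free for a long time, but no scheme tolerates it forever.

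## 1 Introduction

Software vendors collect counters, such as daily app usage, from the same devices for years. Local differential privacy (LDP) protects each report, but fresh noise can be averaged away. Memoization [12] prevents this for users whose values never change. Counters change slightly all the time, so Ding, Kulkarni and Yekhanin [7] first round the counter against a random offset $\alpha$, chosen once. Unless a rounding boundary falls among the user's values, the collector sees nothing of the fluctuations.

A counter that drifts will eventually cross a boundary, and the moment of crossing depends on the very fluctuations that rounding was meant to hide. The formal guarantee of [7] does not cover this, since it compares only users whose rounded values switch on the same days. Joseph et al. [14] point out that such a guarantee may leave unusual users unprotected.

*We determine how well small changes can be concealed around an arbitrary trend, with no conditioning on the outcome of rounding and no loss of accuracy.*

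**Our results.**

- We give a one-bit mechanism in which $\alpha$ itself drifts and the counter passes through a nonlinear filter. All users within $\rho$ of a common trend blend with one another, except with probability $O(\rho+\rho^2V\log^2T)$.
- We prove a matching lower bound for all real-time schemes. When $V=1$, nondecreasing trends suffice.
- The same quantity is the least possible bias if no failure probability is allowed.

### 1.1 Preliminaries and problem formulation

A user holds values $x(1),\dots,x(T)\in[0,1]$, where $T=2^L$. Fix $0<\epsilon\le1$ and put $\kappa=(e^\epsilon-1)/(e^\epsilon+1)$. On value $x$, the $\epsilon$-LDP mechanism 1BitMean of [7] sends 1 with probability
$$\pi(x)=\tfrac{1-\kappa}{2}+\kappa x.$$
We write $\lesssim$ for inequality up to an absolute constant.

**Definition 1.** A *rounding scheme* assigns to each $x\in[0,1]^T$ a law $p_x$ on response sequences $b\in\{0,1\}^T$, such that the law of the first $t$ responses depends only on $x(1),\dots,x(t)$. Its *bias* is $\sup_{x,t}|\Pr[b(t)=1]-\pi(x(t))|$. It is *exact* if the bias is zero.

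An exact scheme, run independently by all users, has in each round the same accuracy and privacy as 1BitMean. Memoized α-point rounding is exact. The definition also covers longer messages, provided that the collector averages per-user estimates $\hat x$ with $\pi(\hat x)\in[0,1]$: post-process each estimate into a bit of mean $\pi(\hat x)$.

**Privacy.** Two laws are *$(\mu,\delta)$-close* if they can be written as $(1-\delta)P+\delta E$ and $(1-\delta)P'+\delta E'$, where for every $a>1$ both order-$a$ Rényi divergences between $P$ and $P'$ are at most $a\mu^2/2$. This is approximate concentrated differential privacy [3]. It is implied by the usual $(\mu,\delta)$-differential privacy, and it implies $(\mu^2/2+\mu\sqrt{2\ln(1/\delta)},\,2\delta)$-differential privacy.

**Definition 2.** A *trend* is a real sequence $f$, and its *drift* is $\sum_t|f(t+1)-f(t)|$. Given a *jitter* bound $\rho>0$, we say that $x$ *follows* $f$ if $\max_t|x(t)-f(t)|\le\rho$. A scheme is *$(\mu,\delta)$-concealing for drift $V$* if $p_x$ and $p_{x'}$ are $(\mu,\delta)$-close whenever $x,x'$ follow a common trend of drift at most $V$.

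We call $\delta$ the *exposure*. Let $\delta^*$ be its infimum over exact schemes, and put
$$\mathcal E=\kappa\cdot\min\Big\{1,\ \rho+\frac{\kappa^2\rho^2VL^2}{\mu^2}\Big\}.$$

**Theorem 1.** *There is an absolute constant $c_0>0$ such that, if $\rho\le1/8$, $V\ge1$, $T\ge(V/(\kappa\rho))^3$ and $0<\mu^2\le c_0\kappa V$, then*
$$\min\{\mathcal E,\mu^2\}\ \lesssim\ \delta^*\ \lesssim\ \mathcal E.$$
*The same bounds hold for the least bias of a $(\mu,0)$-concealing scheme.*

Fixing $\epsilon$ and $\mu\le\sqrt{c_0\kappa}$ gives the formula in the abstract. If these parameters vary too, the bounds match whenever $\mathcal E\le\mu^2$. We do not determine $\delta^*$ when $\mathcal E\gg\mu^2$ or $\mu^2>c_0\kappa V$, and we have not optimized constants.

### 1.2 Drifting counters and overview of the framework

**Leakage under drift.** Let $x(t)=\min\{1,\rho\lfloor(t-1)/2\rfloor\}$ and $x'(t)=\min\{1,\rho\lfloor t/2\rfloor\}$, with $T$ large enough that both reach 1. Both follow the trend $x$, which has drift 1. The first changes only in odd rounds and the second only in even rounds.

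Under memoized α-point rounding, the stored bits for the values 0 and 1 differ with probability at least $1/2$. So the response changes in some odd round with probability at least $1/2$ under $x$, and never under $x'$. Hence $\delta\ge1/2$ for every $\mu$.

Flipping responses with a fixed probability below $1/2$, as in [7], does not help. If each value is held for $C\log(1/\rho)$ rounds, majority votes undo the flips, and for fixed $\mu$ we get $\delta\ge1/2-o(1)$ as $\rho\to0$.

**Earlier work.** Longitudinal LDP protocols [11, 17] hide the entire sequence, but their error grows with $\log T$ and with the number of changes. Later memoization protocols [1] use a definition that discards temporal correlations. Continual counting [4, 8] now has tight bounds [2, 13], which concern streams differing in one increment. Our neighbors may differ in every increment. For nondecreasing sequences this is essentially the cumulative neighbor relation studied offline in [5].

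The standard real-time tool for such neighbors is the sparse vector technique with advanced composition [9]. Ignoring factors of $\log(1/\delta)$, it tracks the counter to within $(\rho^2VL^2/\mu^2)^{1/3}$. The drift term in our bias is the cube of this quantity.

The closest lower bound is that of Cohen et al. [6], who show that online counting of $n$ events requires maximum error $\Omega(\min\{n,\log T\})$. We borrow their idea of a stream that rises faster and faster. Their argument needs an algorithm that is accurate in a typical run, whereas one user's responses are accurate only in expectation. We must also add up the leakage from many rises.

**Our framework** has four components.

1. A dead zone removes the jitter. This is the classical play operator [16].
2. A second filter represents the result by few nodes of a binary tree, in a way that is stable under jitter. This is the main new step in the mechanism.
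3. The threshold $\alpha(t)$ is driven by binary tree noise [4, 8]. Thresholding correlated Gaussians to get bits with prescribed means is standard [10].
4. With a small probability the user instead corrects the bias of the filters. We take this device from Kamath et al. [15].

## 2 Drifting α-point rounding for mean estimation

Let $\Phi$ be the standard normal distribution function and put $\theta(x)=\Phi^{-1}(\pi(x))/(4\kappa)$. We have $\pi(x)\in[\frac1{e+1},\frac e{e+1}]$, and the normal density exceeds $1/4$ at these quantiles. Hence $\theta$ is 1-Lipschitz on $[0,1]$.

Let $\operatorname{clip}(y;c,r)$ be the point of $[c-r,c+r]$ nearest to $y$. The dyadic subintervals of $[T]$ form a tree whose root $[T]$ has depth 0. Write $t_I$ for the first round of $I$, and $I^+$ for its parent.

**Collection mechanism DriftMean**, with lag $\eta>0$ and $\delta=6\kappa(\eta+2\rho)\le1$:

1. Put $\tilde x(t)=\theta(x(t))$. Set $\bar x(1)=\tilde x(1)$ and $\bar x(t)=\operatorname{clip}(\bar x(t-1);\tilde x(t),2\rho)$.
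2. Set $y_{[T]}=\bar x(1)$. For $I$ of depth $d\ge1$, set $y_I=\operatorname{clip}(y_{I^+};\bar x(t_I),d\eta/L)$. Put $\tilde\pi(t)=\Phi(4\kappa y_{\{t\}})$.
3. With independent standard normals $\xi_I$, set
$$\alpha(t)=\Phi\Big(\frac{\xi_{[T]}}{\sqrt2}+\frac1{\sqrt{2L}}\sum_{I\ni t,\ I\ne[T]}\xi_I\Big).$$
4. At setup the user secretly becomes a *corrector* with probability $\delta$. In round $t$ an ordinary user sends 1 if $\alpha(t)\le\tilde\pi(t)$, and 0 otherwise. A corrector sends a fresh bit of mean $\tilde\pi(t)+(\pi(x(t))-\tilde\pi(t))/\delta$.

The mechanism runs in real time and stores $O(\log T)$ numbers.

**Theorem 2.** *DriftMean is exact. For every $V\ge0$ it is $(\mu,\delta)$-concealing for drift $V$, with*
$$\mu^2=128\kappa^2\rho^2\big(1+16VL^2/\eta\big).$$
*Users who follow two different trends of drift at most $V$ have $(\mu',\delta)$-close responses, with $\mu'^2=32\kappa^2(1+4VL^2)$.*

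In particular, users with constant trends all blend with one another, whatever their levels and however large $T$ is. The proof rests on one lemma for each filter.

**Lemma 1.** *If $x$ follows a trend $f$ of drift at most $V$, then $\bar x$ has drift at most $V$.*

**Proof.** We may clip $f$ to $[0,1]$. The sequence $g(t)=\theta(f(t))-\theta(f(1))+\tilde x(1)$ has drift at most $V$, starts at $\bar x(1)$, and stays within $2\rho$ of $\tilde x$. So $\bar x(t)$ is the projection of $\bar x(t-1)$ onto an interval containing $g(t)$, and
$$|\bar x(t)-\bar x(t-1)|+|\bar x(t)-g(t)|=|\bar x(t-1)-g(t)|\le|\bar x(t-1)-g(t-1)|+|g(t)-g(t-1)|.$$
Sum over $t$. ∎

For $I\ne[T]$ put $c_I=y_I-y_{I^+}$.

**Lemma 2.** *If $\bar x$ has drift at most $V$, then at most $2VL/\eta$ of the $c_I$ are nonzero.*

**Proof.** Every $I$ of depth $d$ satisfies $|y_I-\bar x(t_I)|\le d\eta/L$. Hence $c_I=0$ for left children. Let $I(t)$ be the largest dyadic interval starting at $t$, and let $d(t)$ be its depth. For $t>1$ these are exactly the right children. Call $t$ *active* if $t=1$ or $c_{I(t)}\ne0$.

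Let $t<t'$ be consecutive active rounds, and let $v$ be $L/\eta$ times the drift of $\bar x$ on $[t,t']$. We claim that
$$2v\ge d(t')-d(t)+1.\tag{1}$$
First observe that if $t\le s<t'$ and $t'\in I(s)$, then all coefficients strictly between $I(s)$ and $I(t')$ in the tree vanish. Since $t'$ is active, $|y_{I(s)}-\bar x(t')|>d(t')\eta/L$. Therefore $v>d(t')-d(s)\ge1$.

If $t'\in I(t)$, taking $s=t$ gives (1). Otherwise let $I(s)$ be the largest dyadic interval containing $t'$ but not $t$. Its left sibling contains the right child $I(t)$, so $d(s)\le d(t)-1$. If $s=t'$, the right side of (1) is at most zero. If $s<t'$, the observation gives (1).

Sum (1) over consecutive active rounds. The depths telescope, and $d(1)=0$. ∎

**Proof of Theorem 2.** Both filters stay in the range of $\theta$, so $\tilde\pi(t)\in[\frac1{e+1},\frac e{e+1}]$. Also $|y_{\{t\}}-\tilde x(t)|\le\eta+2\rho$, and $\Phi$ is $0.4$-Lipschitz. Thus
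$$|\tilde\pi(t)-\pi(x(t))|\le1.6\kappa(\eta+2\rho)\le\delta/(e+1),\tag{2}$$
so the corrector's mean lies in $[0,1]$. Since $\alpha(t)$ is uniform, an ordinary response has mean $\tilde\pi(t)$. The overall mean is therefore $\pi(x(t))$.

An ordinary user's responses are a fixed function of the numbers $4\kappa\sqrt2\,y_{[T]}-\xi_{[T]}$ and $4\kappa\sqrt{2L}\,c_I-\xi_I$. For two inputs, the order-$a$ Rényi divergence between these Gaussian vectors is $a/2$ times
$$32\kappa^2\Big((y_{[T]}-y'_{[T]})^2+L\sum_I(c_I-c_I')^2\Big).\tag{3}$$

Inputs with a common trend differ by at most $2\rho$ in every round. The map $(y,c)\mapsto\operatorname{clip}(y;c,r)$ is 1-Lipschitz in the maximum norm, so $|y_I-y_I'|\le2\rho$ by induction. By Lemmas 1 and 2, the sum in (3) has at most $4VL/\eta$ nonzero terms, each at most $16\rho^2$. This gives $\mu$.

For different trends, use $|c_I|\le|\bar x(t_I)-\bar x(t_{I^+})|\le1$. At each depth these differences sum to at most $V$, so $\sum_Ic_I^2\le VL$. This gives $\mu'$. ∎

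### 2.1 Setting parameters

Given $\mu$ and $V\ge1$, take $\eta=2176\,\kappa^2\rho^2VL^2/\mu^2$. If $\eta+2\rho\le1/6$, Theorem 2 gives exposure $O(\mathcal E)$. By (2), removing the correctors gives exposure zero and bias $O(\mathcal E)$.

Otherwise $\mathcal E\gtrsim\kappa$, and a trivial scheme suffices. With probability $\kappa$ the user always sends fresh bits of mean $x(t)$, and otherwise always sends fair coins. This is exact and has exposure $\kappa$. Sending only fair coins has bias $\kappa/2$. This proves the upper bounds of Theorem 1.

### 2.2 Example

Consider counters that rise through their range once, like age in days [7], but with jitter $\rho$. Here $V=1$. Fix the privacy parameters as in Theorem 1.

The exposure of α-point rounding is at least $1/2$ after about $2/\rho$ rounds. DriftMean keeps it at $O(\rho)$ for $2^{1/\sqrt\rho}$ rounds, and at $o(1)$ for $2^{o(1/\rho)}$ rounds. The next section shows that after $2^{\Omega(1/\rho)}$ rounds every exact scheme has constant exposure.

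## 3 Lower bound for continual collection

**Theorem 3.** *Under the hypotheses of Theorem 1, if a rounding scheme has bias at most $\delta$ and is $(\mu,\delta)$-concealing for drift $V$, then $\delta\gtrsim\min\{\mathcal E,\mu^2\}$.*

This contains both lower bounds of Theorem 1. The idea is that a step of height $\rho$ could be jitter, so a scheme can barely react to it. If each step comes sooner than the previous one, the reactions have no time to accumulate, and the responses fall behind the counter.

Fix such a scheme, with $\delta\le1/2$. Write $H^2(p,q)=\sum_z(\sqrt{p(z)}-\sqrt{q(z)})^2$, and $H_t$ for the same distance between the laws through round $t$. We use $H^2\le\mathrm{KL}$ and $H^2\le2\,\mathrm{TV}$.

### 3.1 Dividing the privacy budget

**Lemma 3.** *Let $\sigma=(\sigma_1,\dots,\sigma_n)$ have independent, finitely valued components. Suppose the sequences $x_\sigma$ all follow one trend of drift at most $V$. Then there is a random sequence $Z$ whose law given $\sigma$ is within total variation $\delta$ of $p_{x_\sigma}$, and*
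$$\sum_iI(\sigma_i;Z)\le\mu^2/2+2\delta.$$

**Proof.** Fix one of the sequences, $x'$. Closeness gives laws $P_\sigma,P'_\sigma$ with $p_{x_\sigma}\ge(1-\delta)P_\sigma$, $p_{x'}\ge(1-\delta)P'_\sigma$ and $\mathrm{KL}(P_\sigma\|P'_\sigma)\le\mu^2/2$. Draw $Z$ from $P_\sigma$. By independence,
$$\sum_iI(\sigma_i;Z)\le I(\sigma;Z)\le\mathbb E\,\mathrm{KL}(P_\sigma\|p_{x'})\le\mu^2/2+\ln\tfrac1{1-\delta}\le\mu^2/2+2\delta.\qquad∎$$

**Lemma 4.** $\delta>\kappa\rho/8$.

**Proof.** Suppose not. Apply Lemma 3 to $x_\sigma(t)=\rho\sigma_t$, with fair bits $\sigma_t$. The two means of $Z(t)$ given $\sigma_t$ differ by at least $\kappa\rho-4\delta\ge\kappa\rho/2$. By Pinsker's inequality, $I(\sigma_t;Z)\ge\kappa^2\rho^2/8$. Hence $T\kappa^2\rho^2/8\le\mu^2/2+2\delta\le V$, taking $c_0\le1$. This contradicts the hypothesis on $T$, because $V/(\kappa\rho)>16$. ∎

### 3.2 Linearizing a scheme in real time

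The next lemma lets us add up reactions round by round, as vectors.

**Lemma 5.** *Fix a law $q$ on sequences over a finite alphabet. To every law $p$ one can assign Euclidean vectors $\Psi_r(p)$, depending only on $q$ and on the law of $p$ through round $r$, such that $\Psi_r(q)=0$ and the following hold.*

*(i) $\sum_{r\le t}\|\Psi_r(p)-\Psi_r(p')\|^2\lesssim H_t^2(p,p')$.*

*(ii) For each $[0,1]$-valued function $Y$ of the first $t$ symbols there are numbers $v(r)\ge0$, independent of $p$, with $\sum_rv(r)^2\le2$ and*
$$\mathbb E_pY-\mathbb E_qY\le\sum_{r\le t}v(r)\|\Psi_r(p)\|+O\Big(\sum_{r\le t}\|\Psi_r(p)\|^2\Big).$$

**Proof.** Write $p(z)$ for the probability of a prefix $z$. On prefixes of length $r$ define
$$X_r=\frac p{p+q},\qquad\Psi_r(p)=\sqrt{p+q}\;\Delta X_r,$$
where $\Delta X_r=X_r-X_{r-1}$, and $\Psi_r=0$ where $p+q=0$. The process $X$ is a martingale under the measure $p+q$, with $X_0=1/2$. By continuity we may assume that all laws have full support.

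We use a standard Carleson-type inequality. Let $W$ and $\gamma\ge0$ be adapted, with $W_0=0$ and $\mathbb E[\sum_{r\ge s}\gamma_r\mid\mathcal F_s]\le2$ for all $s$. Writing the running maximum as the sum of its increments gives
$$\int\sum_r\gamma_r\max_{s\le r}W_s^2\le2\int\max_sW_s^2.\tag{4}$$
The squared increments of a $[0,1]$-valued martingale are an admissible $\gamma$.

(i) Let $\Lambda=p+p'+q$. Consider the $\Lambda$-martingales
$$A=q/\Lambda,\quad U=p/\Lambda,\quad U'=p'/\Lambda,\quad R=A+U,\quad R'=A+U',\quad W=U-U'.$$
Then $\int W_t^2\,d\Lambda\le2H_t^2(p,p')$. Since $RR'=A+UU'$, we have $|X-X'|=A|W|/(RR')\le|W|$. From $R_r\Delta X_r=\Delta U_r-X_{r-1}\Delta R_r$ we get
$$|R_r\Delta X_r-R'_r\Delta X'_r|\le|\Delta W_r|+|W_{r-1}||\Delta R'_r|.$$

Put $\psi_r=\sqrt{R_r}\,\Delta X_r$, so that $\Psi_r=\sqrt\Lambda\,\psi_r$ and $|\psi_r|\le1$. Where $R'_r\ge R_r$ we have $R'_r\ge1/2$ and
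$$\psi_r-\psi'_r=\frac{R_r\Delta X_r-R'_r\Delta X'_r}{\sqrt{R'_r}}+\psi_r\Big(1-\sqrt{R_r/R'_r}\Big).$$
The last bracket lies in $[0,2|W_r|]$. The case $R_r\ge R'_r$ is symmetric. Hence
$$(\psi_r-\psi'_r)^2\lesssim(\Delta W_r)^2+W_{r-1}^2\big((\Delta R'_r)^2+\psi_r^2+\psi_r'^2\big).$$
Each of the three weights is admissible in (4). For $\psi_r^2$, and likewise $\psi_r'^2$, this follows from
$$\mathbb E_\Lambda[\psi_r^2\mid\mathcal F_s]=R_s\,\mathbb E_{p+q}[(\Delta X_r)^2\mid\mathcal F_s]\qquad(r\ge s).$$
Sum over $r$, integrate, and apply (4) and Doob's inequality.

(ii) Let $S=\sum_{r\le t}\|\Psi_r(p)\|^2=\int(X_t-\frac12)^2\,d(p+q)$, and let $Y_r=\mathbb E_q[Y\mid\mathcal F_r]$. The identity
$$p-q=4q(X_t-\tfrac12)+4(p+q)(X_t-\tfrac12)^2$$
gives
$$\mathbb E_pY-\mathbb E_qY\le4\sum_r\mathbb E_q[\Delta X_r(Y_{r-1}+\Delta Y_r)]+4S.$$
Since $q=(1-X_r)(p+q)$, the terms with $Y_{r-1}$ equal $-\int(\Delta X_r)^2Y_{r-1}\,d(p+q)\le0$. The other terms equal $\langle\sqrt q\,\Delta Y_r,\sqrt{1-X_r}\,\Psi_r\rangle$. Replacing $\sqrt{1-X_r}$ by $1/\sqrt2$ changes their sum by at most
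$$\Big(2S\sum_r\mathbb E_q[(\Delta Y_r)^2(X_r-\tfrac12)^2]\Big)^{1/2}\le4S,$$
by (4) under $q$ and Doob's inequality under $p+q$. So we may take $v(r)^2=8\,\mathbb E_q(\Delta Y_r)^2$, which sums to $8\operatorname{Var}_qY\le2$. ∎

### 3.3 Accelerating trends

Let $J,K,\ell$ be positive integers with $h:=\rho JK\le1/4$. Divide time into *blocks* of $N=2^{J\ell+3}$ rounds. Block $i\ge0$ has offset $h\cdot(i\bmod\lfloor1/(2h)\rfloor)$. Each block contains an independent random *climb*. Numbering the rounds of the block $1,\dots,N$, we draw the climb as follows, with all choices independent.

1. For $j\in[J]$, draw $a_j\in[\ell]$ with $\Pr[a_j\le a]=(a/\ell)^2$. Put $\lambda_0=4/N$, $\lambda_{j,a}=2^{(j-1)\ell+a}\lambda_0$ and $\lambda_j=\lambda_{j,a_j}$. Thus $2\lambda_{j-1}\le\lambda_j\le1/2$.
2. For $0\le j\le J$, draw a geometric variable $u_j\ge1$ with success probability $\lambda_j$. Put $s_0=1$ and $s_{j+1}=s_j+u_j$. *Step $j$* is the set of rounds $S_j=[s_j,s_{j+1})\cap[N]$. The *peak* is $\tau=s_{J+1}-1$.
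3. Draw heights $g_1,\dots,g_J$ uniformly from $[K]$. On step $j$ the trend $f$ equals the offset plus $\rho(g_1+\dots+g_j)$.

On step $j$ the counter equals $f+\rho\sigma_j$, where the *jitter bits* $\sigma_j$ are fair and independent. After $\tau$, trend and counter stay constant to the end of the block. After the last block they stay constant forever.

With at most $V/(2h)$ blocks, the trend has drift at most $V$ and the counter lies in $[0,1]$. If $V=1$, the trend is nondecreasing. Since $\mathbb E\tau\le N/2$, we have $\Pr[\tau\le N]\ge1/2$.

Let $\mathcal G_j$ be generated by $u_0,\dots,u_{j-1}$ and $g_1,\dots,g_j$.

**Lemma 6.** *For $i\ge j$ and $r\ge s_j$,*
$$\Pr[s_{i+1}=r+1\mid\mathcal G_j,\lambda_j]\le4\lambda_j(1-\lambda_j)^{r-s_j}.\tag{5}$$
*For nonnegative $\mathcal G_j$-measurable weights $w(r)$,*
$$\mathbb E\sum_{r\in S_i}w(r)\le4\cdot2^{j-i}\,\mathbb E\sum_{r\in S_j}w(r).\tag{6}$$

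**Proof.** Condition on all the rates as well. The probability in (5) is at most $\lambda_j(1-\lambda_j)^{r-s_j}$ times
$$\mathbb E(1-\lambda_j)^{-(u_{j+1}+\dots+u_i)}=\prod_{n=j+1}^i\frac{\lambda_n}{\lambda_n-\lambda_j}\le\prod_{n\ge1}\frac1{1-2^{-n}}<4.$$
For (6), note that for $s_j\le r\le N$ we have $\Pr[r\in S_i]=\Pr[s_{i+1}=r+1]/\lambda_i$ and $\Pr[r\in S_j]=(1-\lambda_j)^{r-s_j}$. Finally, $\lambda_j/\lambda_i\le2^{j-i}$. ∎

### 3.4 Averaging out the jitter

Consider a *group* of $k$ consecutive blocks. Fix the climbs before the group and average over their jitter bits. Let $B$ denote the climbs in the group and $\sigma$ their jitter bits. Let $p_{B,\sigma}(z)$ be the probability that the responses in the group begin with $z$. Define
$$\nu_B(z)=\Big(\mathbb E_\sigma\sqrt{p_{B,\sigma}(z)}\Big)^2.$$
By Minkowski's inequality, $\nu_B(z0)+\nu_B(z1)\le\nu_B(z)$. We make $\nu_B$ a probability law by giving the missing mass to a *failure* symbol, which then repeats forever.

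Let $F_B(t)$ be the probability of failure by round $t$, and put $m_B(t)=F_B(t)-F_B(t-1)$. Through round $t$, the law $\nu_B$ depends only on the steps that have begun by then.

The number $F_B(t)$ is the variance of the unit vector $\sqrt{p_{B,\sigma}}$ on prefixes through round $t$. So for every law $Q$,
$$F_B(t)\le\mathbb E_\sigma H^2(p_{B,\sigma},Q).\tag{7}$$
Let $Y_t$ indicate that the symbol in round $t$ is 1. On bit strings, $\nu_B\le\mathbb E_\sigma p_{B,\sigma}$, with total deficit $F_B(t)$. The bias bound therefore gives
$$-F_B(t)-\delta\le\mathbb E_{\nu_B}Y_t-\pi(f(t)+\rho/2)\le\delta.\tag{8}$$

**Lemma 7.** *Take two jitter bits that affect only rounds from $s$ onward. Define $\nu_{B|\omega}$ like $\nu_B$, but with these bits fixed to $\omega$. Then for $t\ge s$,*
$$H_t^2(\nu_{B|\omega},\nu_B)\le8\sum_{r=s}^tm_B(r).$$

**Proof.** Average over the four values of $\omega$. On bit strings, $\sqrt{\nu_B}=\mathbb E_\omega\sqrt{\nu_{B|\omega}}$, so these strings contribute $F_B(t)-\mathbb E_\omega F_{B|\omega}(t)$. The laws agree before round $s$. Strings that fail in $[s,t]$ contribute at most their total mass, which is $F_B(t)+\mathbb E_\omega F_{B|\omega}(t)-2F_B(s-1)$. The average is thus at most $2(F_B(t)-F_B(s-1))$. ∎

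**Lemma 8.** *Suppose that $K=1$ or $\ell=1$. Let $F$ be the expectation over $B$ of the probability of failure by the end of the group. Then, for an absolute constant $C_1\ge1$,*
$$\kappa h\le C_1\Big(\delta+F+\frac K\ell\sqrt{\frac Fk}\Big).$$

**Proof.** Consider one block of the group, condition on the earlier climbs, and number its rounds $1,\dots,N$. Put
$$M=\mathbb E\sum_{r=1}^Nm_B(r),\qquad M_j=\mathbb E\sum_{r\in S_j}m_B(r),$$
so that $\sum_jM_j\le M$. Let $B_j$ be $B$ with step $j$ prolonged to the end of the block. Apply Lemma 5 with the nonrandom reference $q=\nu_{B_0}$. For $j\in[J]$ and $r\le N$, set
$$d_j(r)=\|\Psi_r(\nu_{B_j})-\Psi_r(\nu_{B_{j-1}})\|,\qquad D^2=\sum_j\mathbb E\sum_{r\in S_j}d_j(r)^2.$$
The reaction $d_j(r)$ is $\mathcal G_j$-measurable and vanishes for $r<s_j$. Also $\|\Psi_r(\nu_B)\|\le\sum_jd_j(r)$.

*Each reaction is small.* For $g\in[K]$, let $B_j^g$ be $B_j$ with $g_j$ replaced by $g$. Let $B_j^0=B_{j-1}$, on which $\sigma_j$ has no effect. The counter produced by $B_j^g$ with $(\sigma_{j-1},\sigma_j)=(1,0)$ equals the one produced by $B_j^{g-1}$ with $(1,1)$. With $t=\min\{s_{j+1}-1,N\}$, Lemma 7, the triangle inequality and Cauchy–Schwarz give
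$$H_t^2(\nu_{B_j},\nu_{B_{j-1}})\lesssim K\sum_{g=0}^K\ \sum_{r\in S_{j-1}\cup S_j}m_{B_j^g}(r).$$
Since $g_j$ is uniform, the terms of the double sum with $g\ge1$ have total expectation $K(M_{j-1}+M_j)$. By (6), those with $g=0$ have expectation at most $3M_{j-1}$. Lemma 5(i) now yields
$$D^2\lesssim K^2M.\tag{9}$$

*The responses must rise.* Let $v_t(r)$ be the numbers of Lemma 5(ii) for $Y_t$, and put $v_t(r)=0$ for $t>N$. On the event $\tau\le N$, (8) gives
$$\mathbb E_{\nu_B}Y_\tau-\mathbb E_qY_\tau\ge\kappa\rho\sum_jg_j-F_B(N)-2\delta.$$
The heights are independent of $\tau$. Taking expectations on this event, we get
$$\frac{\kappa h}4-\mathbb EF_B(N)-2\delta\ \le\ \sum_j\mathbb E\sum_{r\le\min\{\tau,N\}}v_\tau(r)d_j(r)+O\Big(\sum_i\mathbb E\sum_{r\in S_i}\Big(\sum_{j\le i}d_j(r)\Big)^2\Big).\tag{10}$$

*The quadratic term.* By Cauchy–Schwarz, $(\sum_{j\le i}d_j)^2\le3\sum_{j\le i}(3/2)^{i-j}d_j^2$. By (6), the last term of (10) is $O(D^2)$.

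*The linear term.* For $u\ge0$ define
$$\mathbf e_\lambda(u)=\sqrt\lambda(1-\lambda)^u,\qquad\mathbf d_{j,r}(u)=\mathbb E[d_j(r)\mathbf 1\{s_j=r-u\}],\qquad\mathbf v_r(u)=v_{r+u}(r).$$
Put $w_a=\Pr[a_j=a]\le2a/\ell^2$. By (5) with $i=J$, the linear term is at most
$$4\sum_{j,r,a}w_a\langle\mathbf e_{\lambda_{j,a}},\mathbf d_{j,r}\rangle\langle\mathbf e_{\lambda_{j,a}},\mathbf v_r\rangle.\tag{11}$$
For $\lambda\le\lambda'$ we have $\langle\mathbf e_\lambda,\mathbf e_{\lambda'}\rangle\le\sqrt{\lambda/\lambda'}$. As $\lambda$ ranges over negative powers of two, the Gram matrix has row sums below 6. Hence $\sum_\lambda\langle\mathbf e_\lambda,\mathbf y\rangle^2\le6\|\mathbf y\|^2$ for every $\mathbf y$. The rates $\lambda_{j,a}$ are distinct, so
$$\sum_{j,r,a}\langle\mathbf e_{\lambda_{j,a}},\mathbf v_r\rangle^2\le6\sum_{t=1}^N\sum_rv_t(r)^2\le12N.$$

Next let $Q_j(u)=\mathbb E(1-\lambda_j)^u=\Pr[u_j>u]$. For every $a$ we have $Q_j(u)\ge(a/\ell)^2(1-\lambda_{j,a})^u$. Together with $\sqrt{1-\lambda}\le1-\lambda/2$, this gives
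$$w_a\mathbf e_{\lambda_{j,a}}(u)\le\frac{2\sqrt2}\ell\,\mathbf e_{\lambda_{j,a}/2}(u)\sqrt{Q_j(u)}.$$
No value of $s_j$ has probability above $\lambda_0=4/N$, so $\mathbf d_{j,r}(u)^2\le\frac4N\mathbb E[d_j(r)^2\mathbf 1\{s_j=r-u\}]$. Consequently
$$\sum_{j,r,a}w_a^2\langle\mathbf e_{\lambda_{j,a}},\mathbf d_{j,r}\rangle^2\le\frac{48}{\ell^2}\sum_{j,r,u}Q_j(u)\,\mathbf d_{j,r}(u)^2\le\frac{192D^2}{\ell^2N}.$$
By Cauchy–Schwarz, (11) is $O(D/\ell)$.

*Conclusion.* Combining these bounds with (9) and (10),
$$\kappa h\lesssim\delta+\mathbb EF_B(N)+K\sqrt M/\ell+K^2M.$$
Average over the earlier climbs, using concavity of the square root. For some block of the group the average of $M$ is at most $F/k$. So
$$\kappa h\lesssim\delta+F+\frac K\ell\sqrt{\frac Fk}+\frac{K^2F}k.$$
If $K=1$, the last term is at most $F$. If $\ell=1$, it is the square of the preceding term, and it can be dropped because $\kappa h\le1$. ∎

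### 3.5 Proof of Theorem 3

Put $c_1=1/(20C_1)$ and $c_0=c_1/8$. We may assume $\delta\le\min\{\mu^2,c_1\kappa/8\}$, since otherwise the theorem holds. Let $h_0=\delta/(c_1\kappa)$. Then $h_0\le1/8$, and $h_0\ge\rho$ by Lemma 4. With $L'=\lfloor L/2\rfloor$, choose the parameters as follows.

- If $h_0/\rho\le L'$, take $K=1$, $J=\lceil h_0/\rho\rceil$ and $\ell=\lfloor L'/J\rfloor$.
- Otherwise take $\ell=1$, $J=L'$ and $K=\lceil h_0/(\rho L')\rceil$.

In both cases $h_0\le h\le2h_0$ and $L'/2\le J\ell\le L'$. Hence $K/\ell\lesssim h/(\rho L)$ and $N\le8\sqrt T$.

Use $G=\lceil\mu^2/\delta\rceil\le2\mu^2/\delta$ groups of $k=\lfloor V/(2hG)\rfloor$ blocks each. We have $2hG\le8\mu^2/(c_1\kappa)\le V$. So $k\ge1$, and therefore $k\ge V\delta/(8h\mu^2)$. The blocks occupy at most $4V\sqrt T/\rho\le T$ rounds.

For each choice of all the climbs, apply Lemma 3, taking the jitter bits of each group as one component. Averaged over the climbs, some group has mutual information at most $(\mu^2/2+2\delta)/G\le5\delta/2$. Apply (7) to this group, with $Q$ the law of $Z$ on its rounds. The triangle inequality gives, on average,
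$$F\le2\cdot2\delta+2\cdot\tfrac{5\delta}2=9\delta.$$
Fix the climbs before the group so that $F\le9\delta$ holds.

In Lemma 8 we now have $C_1(\delta+F)\le10C_1c_1\kappa h=\kappa h/2$. It follows that
$$\kappa h\lesssim\frac K\ell\sqrt{\frac\delta k}\lesssim\frac h{\rho L}\cdot\mu\sqrt{\frac hV}.$$
Thus $h\gtrsim\kappa^2\rho^2VL^2/\mu^2$, and $\delta\ge c_1\kappa h/2\gtrsim\kappa^3\rho^2VL^2/\mu^2$. Together with Lemma 4, this gives $\delta\gtrsim\mathcal E$. ∎

## References

[1] H. Arcolezi, C. Pinzón, C. Palamidessi, S. Gambs. Frequency estimation of evolving data under local differential privacy. EDBT 2023.

[2] K. Bairaktari, M. E. Dahl, K. G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876, 2026.

[3] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.

[4] T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ICALP 2010.

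[5] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Õptimal differentially private learning of thresholds and quasi-concave optimization. STOC 2023.

[6] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Lower bounds for differential privacy under continual observation and online threshold queries. COLT 2024.

[7] B. Ding, J. Kulkarni, S. Yekhanin. Collecting telemetry data privately. NIPS 2017.

[8] C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC 2010.

[9] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy.* 2014.

[10] L. Emrich, M. Piedmonte. A method for generating high-dimensional multivariate binary variates. *The American Statistician*, 1991.

[11] Ú. Erlingsson, V. Feldman, I. Mironov, A. Raghunathan, K. Talwar, A. Thakurta. Amplification by shuffling: from local to central differential privacy via anonymity. SODA 2019.

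[12] Ú. Erlingsson, V. Pihur, A. Korolova. RAPPOR: randomized aggregatable privacy-preserving ordinal response. CCS 2014.

[13] C. Harrison, E. Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650, 2026.

[14] M. Joseph, A. Roth, J. Ullman, B. Waggoner. Local differential privacy for evolving data. NeurIPS 2018.

[15] G. Kamath, A. Mouzakis, M. Regehr, V. Singhal, T. Steinke, J. Ullman. A bias-accuracy-privacy trilemma for statistical estimation. arXiv:2301.13334, 2023.

[16] M. Krasnosel'skii, A. Pokrovskii. *Systems with Hysteresis.* Springer, 1989.

[17] O. Ohrimenko, A. Wirth, H. Wu. Randomize the future: asymptotically optimal locally private frequency estimation protocol for longitudinal data. PODS 2022.
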